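\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\toP}{\overset{P}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}

\title{Sequential Change-point Detection for Binomial Time Series:\\ A Short Proof of the Null Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Binomial AR(1) model counts the successes in a group of fixed size, with a success probability driven by the previous count and by exogenous variables. Liu and Andrews monitor this model with a weighted cumulative sum of estimated scores, and their main theorem gives the limit distribution of that statistic when no change occurs. We give a short, self-contained proof of the theorem for every weight function they allow. A single increment bound makes Kolmogorov's tightness criterion apply directly to the weighted process of estimated scores. It replaces the three process-level steps of the usual argument: a uniform linearization, an invariance principle, and a maximal inequality near the start of monitoring. The proof requires neither stationarity nor an invertible information matrix.
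\end{abstract}

\section{Introduction}
A fitted time series model is useful only while its parameters stay where they were. Retrospective methods look for changes in a finished record. Sequential methods fit the model on $m$ initial observations and then test after each new arrival. Because the test is repeated, its threshold must control the whole path of the monitoring statistic. The central theoretical task is therefore to find the limit distribution of the maximum of this path when there is no change.

For the Binomial AR(1) model with exogenous variables, that limit is Theorem 5.1 of Liu and Andrews \cite{LA}. Two features make it more than a central limit theorem. The scores are evaluated at an estimated parameter, and the weight may blow up at the start of monitoring. The customary approach removes each feature by its own uniform estimate and applies an invariance principle to what remains. Here we keep both features inside the process. Estimation adds a Lipschitz term to the cumulative score, so its increments over an interval of length $h$ still have size $h^{1/2}$ in every $L^p$. A weight $s^{-\tau}$ with $\tau<1/2$ only lowers this size to $h^{1/2-\tau}$, which is enough for tightness. The limit then has to be identified at finitely many times only.

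Section \ref{sec:lit} compares this argument with earlier ones. Section \ref{sec:model} presents the model and three elementary lemmas, and Section \ref{sec:scheme} defines the monitoring statistic. The main theorem is stated in Section \ref{sec:null}, and Section \ref{sec:power} recovers the accompanying result on power. All proofs are given in Section \ref{sec:app}. For simulations and a data analysis, the reader may consult \cite{LA}.

\section{Literature Review}\label{sec:lit}
Monitoring after a change-free training sample goes back to Chu et al.\ \cite{CSW}. Horv\'ath et al.\ \cite{HHKS} use weights with a power singularity at the origin, and Berkes et al.\ \cite{BGHK} monitor quasi-likelihood scores. Kirch and Tadjuidje Kamgaing \cite{KT} give a general theory for estimating functions that covers binary autoregressions. Theirs is the closest general result. Given a $\sqrt m$-consistent estimator, they linearize the estimated scores uniformly in the weighted norm, apply a functional central limit theorem away from the origin, and dispose of the remaining times by a H\'ajek--R\'enyi type inequality. When the scores are martingale differences, the martingale versions of the last two tools can be used, as in Song \cite{Song}. Ned\'enyi \cite{Ned} obtains convergence of weighted residual processes for Galton--Watson models, also from a martingale structure. The other standard route is strong approximation; see \cite{AK} and \cite[Remark 2.5]{BK}.

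Liu and Andrews \cite{LA} follow the plan of \cite{KT}. They derive geometric ergodicity from a drift condition and take the asymptotic normality of the estimator from Fokianos and Kedem \cite{FK}. They then prove the uniform linearization and bound mixing coefficients in order to apply the invariance principle of \cite{OY}. For an unbounded weight, the weighted supremum is not continuous in the uniform topology, so their last step also needs an estimate near the origin such as the one in \cite{KT}.

Our proof uses none of these results. Its outside inputs are the ergodic theorem for finite Markov chains, the continuity theorem for moment generating functions, and Kolmogorov's tightness criterion. This economy is possible because the scores are bounded and the horizon is finite. The general theory in \cite{KT} also covers unbounded scores and open-end monitoring.

The individual devices have earlier sources. That moment bounds on increments give more than uniform convergence is the idea behind Lamperti's invariance principle in H\"older spaces \cite{Lam}. It has been applied to weighted change-point statistics by Ra\v{c}kauskas and Suquet \cite{RS} and to monitoring by Kutta and D\"ornemann \cite{KD}. Locating an estimator by concavity is the method of Hjort and Pollard \cite{HP}. Our exponential bound is of Azuma's type \cite{Az}, and deriving a central limit theorem from a product with mean one is in the spirit of McLeish \cite{McL}. The Taylor expansion of estimated cumulative scores is standard; see Hjort and Koning \cite{HK}. Our contribution is to apply the moment criterion after both estimation and weighting, so that neither needs a uniform approximation.

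\section{The Binomial autoregressive model}\label{sec:model}
Fix $n\ge1$ and $l\ge0$, and put $d=l+2$. The exogenous variables $\bm W_t$ are i.i.d.\ with values in a bounded subset of $\R^l$, and $\bm W_t$ is independent of the past $(X_0,\bm W_1,X_1,\dots,\bm W_{t-1},X_{t-1})$. Let $\mathcal C_t$ be the $\sigma$-field generated by this past and $\bm W_t$. The model of \cite{LA} is
\begin{equation}\label{eq:model}
X_t\mid\mathcal C_t\sim\mathrm{Bin}(n,\pi_t(\beta_0)),\qquad
\pi_t(\beta)=\frac1{1+\exp(-\beta^TZ_{t-1})},\qquad Z_{t-1}=(1,X_{t-1},\bm W_t^T)^T.
\end{equation}
We allow $X_0$ to have any distribution on $\{0,\dots,n\}$. With $\kappa(x)=n\log(1+e^x)$, the log partial likelihood (up to a term free of $\beta$) and the score of one observation are
\[
\ell_m(\beta)=\sum_{t=1}^m\big(X_t\,\beta^TZ_{t-1}-\kappa(\beta^TZ_{t-1})\big),\qquad
G(X_t,\beta)=Z_{t-1}\big(X_t-n\pi_t(\beta)\big).
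\]
The function $\ell_m$ is concave, and $G$ is bounded uniformly in $t$ and $\beta$.

We write $|\cdot|$ for the Euclidean or operator norm and $\|Y\|_p=(\E|Y|^p)^{1/p}$ for $p\ge1$. Constants $C$ may depend on $p$ and on other fixed quantities, but never on $m$ or on time indices. A \emph{step function} is a finite linear combination of indicators $\mathbf 1_{(0,a]}$ with $0<a<\infty$.

\subsection{Properties of the score}
Put $\eta_t=\beta_0^TZ_{t-1}$ and
\begin{gather*}
\xi_t=G(X_t,\beta_0),\qquad H_t=\kappa''(\eta_t)Z_{t-1}Z_{t-1}^T=\E[\xi_t\xi_t^T\mid\mathcal C_t],\\
\psi_t(u)=\kappa(\eta_t+u^TZ_{t-1})-\kappa(\eta_t)-\kappa'(\eta_t)\,u^TZ_{t-1},\qquad u\in\R^d.
\end{gather*}
The function $\psi_t$ describes both the fluctuation of the score and the effect of a wrong parameter. Indeed, $\E[e^{\theta X_t}\mid\mathcal C_t]=e^{\kappa(\eta_t+\theta)-\kappa(\eta_t)}$ and $n\pi_t(\beta)=\kappa'(\beta^TZ_{t-1})$, so
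\begin{equation}\label{eq:identities}
\E[e^{u^T\xi_t}\mid\mathcal C_t]=e^{\psi_t(u)},\qquad G(X_t,\beta_0+u)=\xi_t-\nabla\psi_t(u).
\end{equation}
Since $\kappa''>0$, and $\kappa''$, $\kappa'''$ and $Z_{t-1}$ are bounded, Taylor's formula gives a constant $K$ such that, for all $t$ and $u$,
\begin{align}
0\le\psi_t(u)&\le K|u|^2,& |\psi_t(u)-\tfrac12u^TH_tu|&\le K|u|^3,\label{eq:psi}\\
|\nabla\psi_t(u)|&\le K|u|,& |\nabla\psi_t(u)-H_tu|&\le K|u|^2.\label{eq:grad}
\end{align}

The process $\{X_t\}$ is a Markov chain on $\{0,\dots,n\}$ whose transition probabilities are all positive. Let $\mu$ be its invariant distribution. As in \cite{LA}, the information matrix is
\[
\Sigma=\E_\mu\big[G(X_1,\beta_0)G(X_1,\beta_0)^T\big]=\E_\mu H_1,
\]
where $\E_\mu$ means that $X_0\sim\mu$. Let $\mathcal R$ be the range of $\Sigma$. It is not $\{0\}$, because $\Sigma_{11}>0$.

\begin{lemma}\label{lem:lln}
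For every real step function $\phi$,
\[
\frac1m\sum_{t\ge1}\phi(t/m)H_t\toP\Big(\int\phi\Big)\Sigma .
\]
Moreover, almost surely $Z_{t-1}\in\mathcal R$ for all $t$.
\end{lemma}

\begin{lemma}\label{lem:score}
(a) For $p\ge1$, $i\ge0$ and $k\ge1$, we have $\|\xi_{i+1}+\dots+\xi_{i+k}\|_p\le C\sqrt k$.\\
(b) For every $\R^d$-valued step function $h$,
\[
\frac1{\sqrt m}\sum_{t\ge1}h(t/m)^T\xi_t\toD N\Big(0,\int h^T\Sigma h\Big).
\]
\end{lemma}

These lemmas are proved in Sections \ref{app:lln} and \ref{app:score}. Both parts of the second come from the first identity in \eqref{eq:identities}.

\subsection{Estimation of the parameter}
\begin{assumption}\label{as:par}
The parameter space $B\subseteq\R^d$ contains a neighborhood of $\beta_0$.
\end{assumption}

Let $\hat\beta$ be any measurable maximizer of $\ell_m$ over $B$, defined arbitrarily when there is none. This includes the compact convex parameter space of \cite{LA}. By concavity, the choice $B=\R^d$ covers any solution of the score equation $\sum_{t=1}^mG(X_t,\beta)=0$.

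Let $\hat u$ be the orthogonal projection of $\hat\beta-\beta_0$ on $\mathcal R$. When $\Sigma$ is invertible, this is simply $\hat\beta-\beta_0$. By Lemma \ref{lem:lln}, the values of $\ell_m$ and $G$ at $\beta_0+u$ depend only on the projection of $u$ on $\mathcal R$.

\begin{lemma}\label{lem:est}
Under Assumption \ref{as:par}, there are events $E_m$ with $P(E_m)\to1$ on which
\[
\sum_{t=1}^mG(X_t,\hat\beta)=0\qquad\text{and}\qquad|\hat u|\le\frac Cm\Big|\sum_{t=1}^m\xi_t\Big|.
\]
\end{lemma}

Section \ref{app:est} contains the proof. Nothing else about the estimator will be needed.

\section{The sequential monitoring scheme}\label{sec:scheme}
Fix $N>0$ and a symmetric positive definite matrix $A$. After $\hat\beta$ has been computed from the training sample, the close-end scheme uses
\[
S(m,k)=\sum_{t=m+1}^{m+k}G(X_t,\hat\beta),\qquad
T_m=\max_{1\le k\le Nm}\omega(m,k)^2\,S(m,k)^TA\,S(m,k),
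\]
where $\omega$ is a weight function. An alarm is raised during monitoring exactly when $T_m$ reaches a threshold $c$.

The null hypothesis $H_0$ says that \eqref{eq:model} holds with the same $\beta_0$ throughout the training and monitoring periods. Later observations do not enter $T_m$, so under $H_0$ we may assume \eqref{eq:model} for all $t\ge1$. Under the alternative $H_a$, the parameter equals $\beta_0$ for $t<m+k^*$ and differs from it afterwards.

\section{The weight function and the limit under the null hypothesis}\label{sec:null}
\begin{assumption}\label{as:weight}
The weight is $\omega(m,k)=m^{-1/2}\rho(k/m)\mathbf 1\{k\ge a_m\}$, where $a_m\ge0$ and $a_m/m\to0$. The function $\rho$ is continuous on $(0,N]$, and $s^\gamma\rho(s)$ is bounded there for some $0\le\gamma<1/2$.
\end{assumption}

Every weight allowed by Assumption 3 of \cite{LA} has this form. Their condition on $\rho$ at infinity plays no role on a finite horizon.

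Put $\delta=\hat u\,\mathbf 1_{E_m}$ and $g_t=G(X_t,\beta_0+\delta)=\xi_t-\nabla\psi_t(\delta)$. Let $U_m$ be the polygonal process with vertices
\[
U_m(k/m)=\frac1{\sqrt m}\sum_{t=m+1}^{m+k}g_t,\qquad k=0,1,2,\dots
\]
On $E_m$ we have $g_t=G(X_t,\hat\beta)$ for all $t$, and hence $U_m(k/m)=S(m,k)/\sqrt m$. Let $\mathcal W_1$ and $\mathcal W_2$ be independent Wiener processes with covariance matrix $\Sigma$, and put
\[
U(s)=\mathcal W_1(s)-s\mathcal W_2(1).
\]

\begin{proposition}\label{prop:process}
Let $0\le\tau<1/2$. Define $V_m(s)=s^{-\tau}U_m(s)$ and $V(s)=s^{-\tau}U(s)$, with value $0$ at $s=0$. Under Assumption \ref{as:par} and $H_0$, we have $V_m\toD V$ in $C([0,N],\R^d)$ with the uniform norm.
\end{proposition}

This is the main step, and it is carried out in Section \ref{app:process}. The estimator and the singular part of the weight are already contained in $V_m$, so it remains only to take a maximum.

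\begin{theorem}[Liu and Andrews {\cite[Theorem 5.1]{LA}}]\label{thm:null}
Under Assumptions \ref{as:par} and \ref{as:weight} and $H_0$, for every real $c$,
\[
\lim_{m\to\infty}P(T_m\le c)=P\Big(\sup_{0<s\le N}\rho(s)^2\big(\mathcal W_1(s)-s\mathcal W_2(1)\big)^TA\big(\mathcal W_1(s)-s\mathcal W_2(1)\big)\le c\Big).
\]
\end{theorem}

The deduction appears in Section \ref{app:null}. Since the statement concerns every $c$, we also check there that the limit has no atoms, unless $\rho$ vanishes identically.

\section{Power of the test}\label{sec:power}
For completeness we include the consistency of the test. The next condition is implied by Assumption 4 of \cite{LA}.

\begin{assumption}\label{as:alt}
There are $0<\nu<x_0<N$ and a vector $\Delta\ne0$ such that $k^*=\lfloor m\nu\rfloor$, $\rho(x_0)>0$ and
\[
\frac1{(x_0-\nu)m}\sum_{t=m+k^*+1}^{m+\lfloor mx_0\rfloor}G(X_t,\hat\beta)\toP\Delta .
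\]
\end{assumption}

\begin{theorem}[Liu and Andrews {\cite[Theorem 6.1]{LA}}]\label{thm:power}
Under Assumptions \ref{as:par}--\ref{as:alt} and $H_a$, we have $P(T_m\ge c)\to1$ for every $c$.
\end{theorem}

The argument, given in Section \ref{app:power}, is essentially theirs.

\section{Appendix}\label{sec:app}
Besides routine properties of weak convergence and of Wiener processes, we use three textbook facts.
\begin{itemize}
\item[(F1)] A finite Markov chain with positive transition probabilities has a unique invariant distribution $\mu$, and $\mu$ charges every state. From any initial distribution, $k^{-1}\sum_{t<k}f(X_t)\to\sum_x\mu(x)f(x)$ almost surely for every $f$ \cite[Sections 1.7 and 1.10]{Nor}.
\item[(F2)] If $\E e^{\theta Y_m}\to e^{\theta^2\sigma^2/2}$ for every real $\theta$, then $Y_m\toD N(0,\sigma^2)$ \cite{Cur}.
\item[(F3)] Let $V_m$ be continuous $\R^d$-valued processes on $[0,N]$ with $V_m(0)=0$. If $\E|V_m(s)-V_m(r)|^p\le C|s-r|^{1+\varepsilon}$ for some $p,\varepsilon,C>0$ and all $m,r,s$, then $(V_m)$ is tight in $C([0,N],\R^d)$ \cite[Corollary 16.9]{Kal}.
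\end{itemize}

\subsection{Proof of Lemma \ref{lem:lln}}\label{app:lln}
Let $z_x=(1,x,\bm W_1^T)^T$ and $J(x)=\E[\kappa''(\beta_0^Tz_x)z_xz_x^T]$, so that $\Sigma=\sum_x\mu(x)J(x)$. Since $\bm W_t$ is independent of the past, the entries of $H_t-J(X_{t-1})$ are bounded martingale differences. Their averages over $t\le k$ therefore have second moment $O(1/k)$. With (F1), this gives $k^{-1}\sum_{t\le k}H_t\toP\Sigma$. The first claim follows for $\phi=\mathbf 1_{(0,a]}$, and then for all $\phi$ by linearity.

If $\Sigma v=0$, then $v^TJ(x)v=0$ for every $x$, so $v^Tz_x=0$ almost surely for every $x$. Hence $v^TZ_{t-1}=0$ almost surely. Letting $v$ run through a basis of $\ker\Sigma=\mathcal R^\perp$ proves the second claim. \qed

\subsection{Proof of Lemma \ref{lem:score}}\label{app:score}
Let $u_1,u_2,\dots$ be deterministic vectors, only finitely many of them nonzero. Successive conditioning in \eqref{eq:identities}, followed by \eqref{eq:psi}, gives
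\begin{equation}\label{eq:exp}
\E\exp\sum_t\big(u_t^T\xi_t-\psi_t(u_t)\big)=1,\qquad
\E\exp\sum_tu_t^T\xi_t\le\exp\Big(K\sum_t|u_t|^2\Big).
\end{equation}

(a) If $Y$ is a coordinate of $k^{-1/2}(\xi_{i+1}+\dots+\xi_{i+k})$, then $\E e^{\pm Y}\le e^K$ by \eqref{eq:exp}. Now use $|y|^p\le C(e^y+e^{-y})$.

(b) Take $u_t=h(t/m)/\sqrt m$. Put $Y_m=\sum_tu_t^T\xi_t$, $\Lambda_m=\sum_t\psi_t(u_t)\ge0$ and $\sigma^2=\int h^T\Sigma h$. By \eqref{eq:psi} and Lemma \ref{lem:lln},
\[
\Lambda_m=\frac1{2m}\sum_th(t/m)^TH_t\,h(t/m)+O(m^{-1/2})\toP\frac{\sigma^2}2 .
\]
By \eqref{eq:exp}, $\E e^{Y_m-\Lambda_m}=1$ and $\|e^{Y_m}\|_2\le C$. The Cauchy--Schwarz inequality and bounded convergence give
\[
\big|e^{-\sigma^2/2}\,\E e^{Y_m}-1\big|\le\|e^{Y_m}\|_2\,\big\|e^{-\sigma^2/2}-e^{-\Lambda_m}\big\|_2\to0 .
\]
Replace $h$ by $\theta h$ and apply (F2). \qed

\subsection{Proof of Lemma \ref{lem:est}}\label{app:est}
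Let $\bar\xi$ and $\bar H$ be the averages of $\xi_t$ and $H_t$ over $t\le m$, and let $\lambda$ be the least positive eigenvalue of $\Sigma$. Choose $r>0$ such that $Kr\le\lambda/8$ and $B$ contains the closed ball of radius $r$ about $\beta_0$. Put
\[
E_m=\{|\bar H-\Sigma|\le\lambda/2,\ |\bar\xi|<\lambda r/8\}.
\]
Then $P(E_m)\to1$ by Lemmas \ref{lem:lln} and \ref{lem:score}(a). On $E_m$, for $u\in\mathcal R$ with $|u|\le r$, \eqref{eq:psi} gives
\[
L(u):=\frac{\ell_m(\beta_0+u)-\ell_m(\beta_0)}m
=u^T\bar\xi-\frac1m\sum_{t=1}^m\psi_t(u)\le|u|\Big(|\bar\xi|-\frac\lambda8|u|\Big).
\]
Thus $L(u)<0=L(0)$ for $u\in\mathcal R$ with $|u|=r$, and by concavity also for $u\in\mathcal R$ with $|u|>r$. Since $L$ depends only on the projection on $\mathcal R$, the function $\ell_m$ attains its maximum over $\R^d$ within distance $r$ of $\beta_0$, and hence in $B$. So $\hat\beta$ is a global maximizer and solves the score equation. Finally, $L(\hat u)\ge0$ forces first $|\hat u|<r$ and then $|\hat u|\le8|\bar\xi|/\lambda$. \qed

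\subsection{Proof of Proposition \ref{prop:process}}\label{app:process}
Both processes are continuous at $0$: the process $U_m$ is linear there, and Wiener paths are H\"older continuous of every order below $1/2$. Lemmas \ref{lem:score}(a) and \ref{lem:est} give
\begin{equation}\label{eq:delta}
\|\delta\|_p\le C/\sqrt m\qquad\text{for every }p\ge1.
\end{equation}

\emph{Tightness.} Let $r<s$ be points of the grid $\{k/m\}$ in $[0,N+1]$. By Lemma \ref{lem:score}(a), \eqref{eq:grad} and \eqref{eq:delta},
\begin{equation}\label{eq:incr}
\|U_m(s)-U_m(r)\|_p\le C\sqrt{s-r}+K(s-r)\sqrt m\,\|\delta\|_p\le C\sqrt{s-r}.
\end{equation}
For $r<s$ in a single grid cell, linearity gives the bound $Cm(s-r)m^{-1/2}\le C\sqrt{s-r}$. Every interval splits into at most three intervals of these two kinds, so the final bound in \eqref{eq:incr} holds for all $0\le r<s\le N$. Since $U_m(0)=0$, for $0<r<s\le N$ we obtain
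\[
\|V_m(s)-V_m(r)\|_p\le Cs^{-\tau}\sqrt{s-r}+C(r^{-\tau}-s^{-\tau})\sqrt r\le C(s-r)^{1/2-\tau}.
\]
The last inequality uses $s\ge s-r$ and
\[
(r^{-\tau}-s^{-\tau})\sqrt r=r^{1/2-\tau}\big(1-(r/s)^\tau\big)\le s^{1/2-\tau}(1-r/s)\le(s-r)^{1/2-\tau}.
\]
For $r=0$ the same bound is immediate from \eqref{eq:incr}. Choosing $p$ with $p(1/2-\tau)>1$, we conclude from (F3) that $(V_m)$ is tight.

\emph{Finite-dimensional distributions.} Fix $s_1,\dots,s_q\in(0,N]$ and $v_1,\dots,v_q\in\R^d$. The step function
\[
h=\sum_{j=1}^qv_j\big(\mathbf 1_{(1,1+s_j]}-s_j\mathbf 1_{(0,1]}\big)
\]
has integral zero. The $g_t$ are bounded, and $g_1+\dots+g_m=0$ on $E_m$. Hence on $E_m$, using \eqref{eq:grad} in the second line,
\begin{align*}
\sum_jv_j^TU_m(s_j)&=\frac1{\sqrt m}\sum_th(t/m)^Tg_t+O(m^{-1/2})\\
&=\frac1{\sqrt m}\sum_th(t/m)^T\xi_t-\Big[\frac1m\sum_th(t/m)^TH_t\Big]\sqrt m\,\delta+O\big(\sqrt m\,|\delta|^2+m^{-1/2}\big).
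\end{align*}
By Lemma \ref{lem:lln}, the bracket tends in probability to $(\int h)^T\Sigma=0$. In view of \eqref{eq:delta}, all terms but the first are $o_P(1)$. By Lemma \ref{lem:score}(b), the first converges in distribution to $N(0,\int h^T\Sigma h)$. For a Wiener process $\mathcal W$ with covariance matrix $\Sigma$, this is the law of
\[
\int h^T\,d\mathcal W=\sum_jv_j^T\big(\mathcal W(1+s_j)-\mathcal W(1)-s_j\mathcal W(1)\big),
\]
and so, by independence of increments, the law of $\sum_jv_j^TU(s_j)$. By the Cram\'er--Wold device, the finite-dimensional distributions of $U_m$ converge to those of $U$. The same then holds for $V_m$ and $V$, and tightness completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:null}}\label{app:null}
Fix $\tau\in(\gamma,1/2)$. The function $s^\tau\rho(s)$ extends continuously to $[0,N]$ with value $0$ at $0$. By Proposition \ref{prop:process} and the continuous mapping theorem,
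\[
f_m:=\rho^2\,U_m^TAU_m\toD f:=\rho^2\,U^TAU\quad\text{in }C[0,N],
\]
where $f_m(0)=f(0)=0$. For large $m$, on $E_m$, the statistic $T_m$ is the maximum of $f_m$ over the points $k/m$ with $\max(1,a_m)\le k\le Nm$. Every point of $[0,N]$ is within $(a_m+1)/m$ of one of them. This distance tends to $0$, so by tightness the modulus of continuity of $f_m$ at this distance is $o_P(1)$. Therefore
\[
T_m=\max_{[0,N]}f_m+o_P(1)\toD T:=\max_{[0,N]}f .
\]

If $\rho$ vanishes on $(0,N]$, then $T_m=T=0$ and we are done. Otherwise $T>0$ almost surely, and it remains to show that $P(T=c)=0$ for $c>0$. Condition on $\mathcal W_1$ and write $T=F(\mathcal W_2(1))$, where
\[
F(v)=\sup_{0<s\le N}\rho(s)^2(\mathcal W_1(s)-sv)^TA(\mathcal W_1(s)-sv)
\]
is finite and convex. The expression under the supremum tends to $0$ as $s\to0$. So if $F(v)=c$, the supremum is attained at some $s_0>0$ with $\rho(s_0)\ne0$, and for every $w\ne0$,
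\[
F(v+w)+F(v-w)\ge2c+2\rho(s_0)^2s_0^2\,w^TAw>2c .
\]
The level set $\{F=c\}$ thus contains no segment, so by convexity it meets every line in at most two points. By Fubini's theorem, its intersection with $\mathcal R$ is Lebesgue null in $\mathcal R$. Since $\mathcal W_2(1)$ is independent of $\mathcal W_1$ and has a density on $\mathcal R$, we get $P(T=c)=0$. \qed

\subsection{Proof of Theorem \ref{thm:power}}\label{app:power}
The observations before time $m+k^*$ have the same law as under $H_0$. So $S(m,k^*-1)=O_P(\sqrt m)$ by \eqref{eq:incr}, and $S(m,k^*)=O_P(\sqrt m)$ because $G$ is bounded. For $k=\lfloor mx_0\rfloor$, Assumption \ref{as:alt} now gives $S(m,k)/m\toP(x_0-\nu)\Delta$. Since $k\ge a_m$ for large $m$,
\[
\frac{T_m}m\ge\rho(k/m)^2\,\frac{S(m,k)^TA\,S(m,k)}{m^2}\toP\rho(x_0)^2(x_0-\nu)^2\Delta^TA\Delta>0 .
\]
Hence $T_m\to\infty$ in probability. \qed

\begin{thebibliography}{99}
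\bibitem{LA} Y. Liu and B. Andrews, ``Sequential change-point detection for binomial time series,'' arXiv:2402.17274, 2024.
\bibitem{CSW} C.-S. J. Chu, M. Stinchcombe, and H. White, ``Monitoring structural change,'' \emph{Econometrica}, vol.~64, pp.~1045--1065, 1996.
\bibitem{HHKS} L. Horv\'ath, M. Hu\v{s}kov\'a, P. Kokoszka, and J. Steinebach, ``Monitoring changes in linear models,'' \emph{J. Statist. Plann. Inference}, vol.~126, pp.~225--251, 2004.
\bibitem{BGHK} I. Berkes, E. Gombay, L. Horv\'ath, and P. Kokoszka, ``Sequential change-point detection in GARCH$(p,q)$ models,'' \emph{Econometric Theory}, vol.~20, pp.~1140--1167, 2004.
\bibitem{KT} C. Kirch and J. Tadjuidje Kamgaing, ``On the use of estimating functions in monitoring time series for change points,'' \emph{J. Statist. Plann. Inference}, vol.~161, pp.~25--49, 2015.
\bibitem{Song} J. Song, ``Sequential change point test in the presence of outliers: the density power divergence based approach,'' arXiv:2008.02365, 2020.
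\bibitem{Ned} F. Ned\'enyi, ``A CUSUM type change detection test based on martingale differences,'' arXiv:1407.4412, 2014.
\bibitem{AK} A. Aue and C. Kirch, ``The state of cumulative sum sequential changepoint testing 70 years after Page,'' \emph{Biometrika}, vol.~111, pp.~367--391, 2024.
\bibitem{BK} P. Bastian and T. Kutta, ``TWIN: Two window inspection for online change point detection,'' arXiv:2510.11348, 2025.
\bibitem{FK} K. Fokianos and B. Kedem, ``Partial likelihood inference for time series following generalized linear models,'' \emph{J. Time Series Anal.}, vol.~25, pp.~173--197, 2004.
\bibitem{OY} H. Oodaira and K. Yoshihara, ``Functional central limit theorems for strictly stationary processes satisfying the strong mixing condition,'' \emph{K\=odai Math. Sem. Rep.}, vol.~24, pp.~259--269, 1972.
\bibitem{Lam} J. Lamperti, ``On convergence of stochastic processes,'' \emph{Trans. Amer. Math. Soc.}, vol.~104, pp.~430--435, 1962.
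\bibitem{RS} A. Ra\v{c}kauskas and C. Suquet, ``H\"older norm test statistics for epidemic change,'' \emph{J. Statist. Plann. Inference}, vol.~126, pp.~495--520, 2004.
\bibitem{KD} T. Kutta and N. D\"ornemann, ``Monitoring time series with short detection delay,'' \emph{Electron. J. Statist.}, vol.~19, 2025.
\bibitem{HP} N. L. Hjort and D. Pollard, ``Asymptotics for minimisers of convex processes,'' technical report, 1993; arXiv:1107.3806.
\bibitem{Az} K. Azuma, ``Weighted sums of certain dependent random variables,'' \emph{T\^ohoku Math. J.}, vol.~19, pp.~357--367, 1967.
\bibitem{McL} D. L. McLeish, ``Dependent central limit theorems and invariance principles,'' \emph{Ann. Probab.}, vol.~2, pp.~620--628, 1974.
\bibitem{HK} N. L. Hjort and A. J. Koning, ``Tests for constancy of model parameters over time,'' \emph{J. Nonparametr. Statist.}, vol.~14, pp.~113--132, 2002; arXiv:2605.16335.
\bibitem{Nor} J. R. Norris, \emph{Markov Chains}. Cambridge University Press, 1997.
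\bibitem{Cur} J. H. Curtiss, ``A note on the theory of moment generating functions,'' \emph{Ann. Math. Statist.}, vol.~13, pp.~430--433, 1942.
\bibitem{Kal} O. Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed. Springer, 2002.
\end{thebibliography}

\end{document}
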